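# Condensation and the Overlap Distribution of Random $k$-Exact Cover for Large $k$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the overlap distribution of random $k$-Exact Cover in a window of densities just below the satisfiability threshold, in the limit $n\to\infty$ followed by $k\to\infty$. In this limit the solutions condense at distance about $0.0256\,k^{-(e+1)/(e-1)}\ln k$ below the threshold. From there on, the rescaled overlap has two atoms and the cluster weights are Poisson–Dirichlet, with an explicit Parisi parameter. In particular, for every sufficiently large fixed $k$ there is an interval of densities on which the overlap of two uniformly random solutions has disconnected support. This proves a conjecture of Istrate and Negrea for large $k$.

## 1 Introduction

The theory of *one-step replica symmetry breaking* (1-RSB) describes the solutions of a random constraint satisfaction problem as its density grows [15]. The solutions first split into exponentially many distant clusters. Shortly before the satisfiability threshold they *condense*: a bounded number of clusters hold almost all of them, with Poisson–Dirichlet weights. Only at this second transition does the overlap of two random solutions begin to take two distinct values.

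Mézard, Mora and Zecchina [16] proved clustering for random $k$-SAT with large $k$, by showing that certain overlaps never occur. Condensation is harder, since it concerns the relative sizes of the largest clusters. For large $k$ it has been established for hypergraph 2-colouring [4], for regular NAE-SAT [19], and recently for $k$-SAT [9].

This paper concerns *random $k$-Exact Cover*, or positive 1-in-$k$ SAT. Bounds on its threshold are given in [13] for $k=3$, and [2] places the threshold between $\ln k/k$ and $\ln^2k/k$ for large $k$. The regular version was solved by Moore [17] and does not appear to condense. For independent clauses the cavity method predicts 1-RSB [24]. Istrate and Negrea [11] accordingly conjectured that the overlap distribution has discontinuous support at some densities. They bounded the threshold for the existence of two solutions with a given overlap, but their bounds do not separate any overlaps.

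We prove the conjecture for large $k$, for the uniform measure on solutions itself. To leading order in $k$, we also compute the number of clusters near the threshold, the condensation point and the law of the cluster weights. The mechanism is specific to Exact Cover. The size of a cluster is governed by the rare clauses that contain two variables of degree one, because such a clause doubles the cluster whenever one of those two variables is the true one.

All our results require $k$ to be sufficiently large, and the Poisson–Dirichlet law is obtained with an error that vanishes only as $k\to\infty$. We claim nothing for small $k$.

## 2 Preliminaries

We identify an assignment with its set $A\subseteq[n]$ of true variables and write $\|A\|=k|A|/n$. Unless stated otherwise, $k$ is large and fixed and $n\to\infty$; "w.h.p." refers to this limit. The letters $c,C$ denote positive absolute constants, which may change from line to line, and $o_k(1)$ tends to zero as $k\to\infty$.

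**Definition 1.** A *clause* is a $k$-subset $a$ of $[n]$. It is satisfied by $A$ if $|A\cap a|=1$. The instance $F_m$ consists of the first $m$ terms of a sequence of independent uniform clauses. We put $d=km/n$ and always assume $m\le M=\lfloor 2n\ln k/k\rfloor$. The number of clauses of $F$ violated by $A$ is $\mathrm{viol}_F(A)$.

The *overlap* of $A$ and $B$ is $1-|A\triangle B|/n$. The *overlap distribution* is the law of the overlap of two independent uniform solutions of $F_m$, averaged over satisfiable $F_m$.

**Definition 2.** A variable is *isolated* if it lies in no clause, and a *leaf* if it lies in exactly one. A clause is a *twin* (a *triple*) if it contains exactly two (three) leaves. We write $I$, $T$, $T'$ for the numbers of isolated variables, twins and triples. For a solution $A$, let $L(A)$ be the number of twins whose true variable is a leaf.

**Definition 3.** For $\theta\in[0,1]$, the *$\mathrm{PD}(\theta)$ partition* is built one element at a time. Given the partition of $\{1,\dots,\ell\}$, element $\ell+1$ joins a given block of size $j$ with probability $(j-\theta)/\ell$, and starts a new block if it joins none. For $0<\theta<1$ this is the partition obtained by sampling from Poisson–Dirichlet weights with parameters $(\theta,0)$ [23].

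**Definition 4.** Put
$$\psi(\theta)=\ln\frac{2^\theta+e}{1+e},\qquad y(\theta)=\frac{\psi'(\theta)}{\ln2}=\frac{2^\theta}{2^\theta+e},\qquad D(\theta)=\theta\psi'(\theta)-\psi(\theta).$$
The function $D$ increases strictly from $D(0)=0$. Let $t_*=D(1)/(e-1)\approx0.0324$. Define the *Parisi parameter* $\theta(t)$ by
$$D(\theta(t))=(e-1)t\quad(0\le t\le t_*),\qquad \theta(t)=1\quad(t\ge t_*).$$
Finally, let
$$\kappa=\frac{e}{2(e-1)}\,k^{-(e+1)/(e-1)}\ln k .$$

We use the Azuma and Efron–Stein inequalities. We also use Freedman's inequality [6]: a martingale with increments bounded by $b$ and total conditional variance at most $v$ falls by $s$ with probability at most $\exp(-s^2/(2v+2bs))$. Our last tool is the following.

**Proposition 1** (Park and Pham [22]). *Let $\mathcal F$ be a family of nonempty subsets of a finite set, each of size at most $r$, where $r\ge2$. Suppose that a $p$-random subset contains a member of $\mathcal F$ with probability less than $1/2$. Then there is a family $\mathcal G$ such that every member of $\mathcal F$ contains a member of $\mathcal G$, and $\sum_{G\in\mathcal G}(p/(C\ln r))^{|G|}\le1/2$.*

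## 3 Results

Let $m_{\rm sat}=m_{\rm sat}(k,n)$ be the largest $m$ for which $F_m$ is satisfiable with probability at least $1/2$. We first recall that the transition is sharp. This is a case of the classification in [5, 10], which rests on [7].

**Proposition 2.** *For $k\ge3$ and $\varepsilon>0$, w.h.p. $F_m$ is satisfiable if $m\le m_{\rm sat}-\varepsilon n$ and unsatisfiable if $m\ge m_{\rm sat}+\varepsilon n$.*

Our main result describes a window of width $\kappa$ below the threshold density.

**Theorem 1.** *For every $\delta>0$ and $\ell\ge2$ there is $k_0$ with the following property. Fix $k\ge k_0$ and $t\in(0,1]$, and let $m=m_{\rm sat}-\lfloor t\kappa n\rfloor$.*

*(a) W.h.p. the solutions of $F_m$ split into clusters. Two solutions in one cluster have overlap at least $1-\delta/k$. Two solutions in different clusters have overlap within $\delta/k$ of $1-2e/k$.*

*(b) W.h.p. the number $N$ of clusters satisfies*
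$$(e-1-\delta)\,t\le\frac{\ln N}{\kappa n}\le(e-1)\,t+\delta .$$

*(c) Draw $F_m$ and then $\ell$ independent uniform solutions, and partition these by cluster. For all large $n$, the law of the partition is within total variation distance $\delta$ of that of the $\mathrm{PD}(\theta(t))$ partition of $\{1,\dots,\ell\}$.*

Taking $\ell=2$ gives the overlap distribution.

**Corollary 1.** *Fix $\delta\in(0,1)$, a sufficiently large $k$, and $t\in(0,1]$. For large $n$, the overlap distribution at $m=m_{\rm sat}-\lfloor t\kappa n\rfloor$ has*

- *mass $1-\theta(t)\pm\delta$ on $[1-\delta/k,\,1]$,*
- *mass $\theta(t)\pm\delta$ on $[1-(2e+\delta)/k,\;1-(2e-\delta)/k]$,*
- *mass $o(1)$ elsewhere.*

*Consequently, if $0<t_1<t_2<t_*$ and $k$ is sufficiently large, then for every $t\in[t_1,t_2]$ each limit point of the overlap distribution as $n\to\infty$ has disconnected support.*

## 4 Proof of the cluster decomposition (Theorem 1 (a))

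As in [16], we exclude overlaps by a first moment computation. We work near the first moment threshold $d_*$. Proposition 5 will show that the densities of Theorem 1 lie in this range.

For later use we allow violations. Put $\beta=k^{1100}$, give $A$ the *weight* $e^{-\beta\,\mathrm{viol}(A)}$, and give a pair the product of its two weights. The *exponent* of a class of assignments, or of pairs, is $k/n$ times the logarithm of its expected total weight in $F_m$. Classes are specified by sizes and intersection sizes, so there are polynomially many.

A set with $\|A\|=z$ satisfies a random clause with probability $z(1-z/k)^{k-1}+o(1)$. Hence these sets have exponent at most
$$\varphi_d(\max\{z,1/k\})+\frac{C(1+z)\ln k}{k},\qquad \varphi_d(z)=z\ln\frac{ek}{z}+d(\ln z-z).\tag{1}$$
The function $\varphi_d$ is concave in $z$ and strictly decreasing in $d$. Let $d_*$ be the value of $d$ for which its maximum is zero, and let $x$ be the maximizer. The equations $\varphi=\varphi'=0$ read $\ln(k/x)=d_*(1-1/x)$ and $\ln x=1-x/d_*$. They give
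$$x=e+o_k(1),\qquad d_*=\frac{e}{e-1}\ln k+o_k(1),\qquad h:=x-\ln x=e-1+o_k(1).$$

**Lemma 1.** *There are absolute constants $c_0>0$ and $c_1\in(0,1/2)$ such that the following holds with $\zeta=k^{-c_1}$. Let $d\le d_*$, and consider pairs with $\sigma=|\|A\|-x|+|\|B\|-x|\le0.1$ and $w=\min\{\|A\cap B\|,x\}$. Their exponent is at most*
$$2\varphi_d(x)-c_0\ln k\,\big[\min\{w,x-w\}+(1-d/d_*)w\big]+C\sigma\ln k+\zeta .$$

*Proof.* A clause satisfied by both sets meets $A\cup B$ either in one common variable, or in one variable of $A\setminus B$ and one of $B\setminus A$ [11, Lemma 2]. This has probability
$$\big(\|A\cap B\|+\|A\setminus B\|\,\|B\setminus A\|\big)\,e^{-\|A\cup B\|}\,(1+O(1/k)).$$
Replacing the three sizes by $w,x-w,x-w$ changes the resulting bound on the exponent by at most $C(\sigma+1/k)\ln k$. After this replacement the bound is $2\varphi_d(x)+E_d(w)$, where
$$E_d(w)=-w\ln k+d\Big(w+\ln\frac{w+(x-w)^2}{x^2}\Big)+R(w),$$
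$$R(w)=w\ln\frac ew+2(x-w)\ln\frac e{x-w}-2x\ln\frac ex .$$
Since $E_d$ is affine in $d$, it suffices to treat $d=0$ and $d=d_*$.

For $d=0$, the bound $R(w)\le Cw\ln(9/w)$ gives $E_0(w)\le-\frac12w\ln k+k^{-c}$.

For $d=d_*$ we have $E_{d_*}(0)=E_{d_*}(x)=0$. Put $u=\min\{w,x-w\}$ and $\tilde R(w)=R(w)-wR(x)/x$, so that $\tilde R(w)\le Cu\ln(9/u)$. The function $(E_{d_*}-\tilde R)/\ln k$ vanishes at both ends of $[0,x]$. As $k\to\infty$ it converges, with its derivative, to
$$\frac e{e-1}\ln\frac{w+(e-w)^2}{e^{2-w/e}} .$$
The denominator minus the numerator vanishes at $0$ and $e$, and has second derivative $e^{-w/e}-2<0$. So the limit is at most $-c\min\{w,e-w\}$. Therefore
$$E_{d_*}(w)\le-cu\ln k+Cu\ln(9/u)\le-c_0u\ln k+k^{-c}.\qquad\square$$

Put $\eta_0=\zeta^{1/10}$ and $m_0=\lfloor(d_*-\zeta^{1/3})n/k\rfloor$.

**Lemma 2.** *W.h.p. the following hold for all $m\ge m_0$.*

*(i) The sets with $|\|A\|-x|>\eta_0/2$ have total weight less than $1$. In particular, none of them is a solution.*

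*(ii) Any two solutions satisfy $\|A\triangle B\|\le\eta_0$ or $\|A\cap B\|\le\eta_0/2$.*

*Proof.* By monotonicity we may take $m=m_0$. Concavity and $\varphi_{d_*}''\le-d_*/z^2$ give
$$\varphi_d(z)\le-c\ln k\,\min\{(z-x)^2,|z-x|\}+2\zeta^{1/3}(z-\ln z).$$
Thus (1) is negative when $|z-x|\ge\zeta^{1/9}$. For pairs of the remaining sets, Lemma 1 gives a negative exponent when $\min\{w,x-w\}\ge\eta_0/4$. Both claims follow from Markov's inequality. $\square$

By the triangle inequality, $\|A\triangle B\|\le\eta_0$ is then an equivalence relation on solutions. Its classes are the *clusters*. Solutions in different clusters have $\|A\triangle B\|=2x\pm2\eta_0$. Together with Proposition 5, this proves part (a).

We also need the sizes of the clusters. Let $|d-d_*|\le\zeta^{1/3}$ and put $\lambda=ke^{-d}=(1+o_k(1))k^{-1/(e-1)}$. By Azuma's inequality, each of the following counts is w.h.p. within $o(n)$ of its mean. There are about $\lambda n/k$ isolated variables and $d\lambda n/k$ leaves, and
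$$T=(1+o_k(1))\,m\lambda^2/2=(1+o_k(1))\,\kappa n,\qquad T'=\Theta(m\lambda^3).$$
The clauses with three or more leaves contain $O(m\lambda^3)$ leaves in all.

**Lemma 3.** *If $|d-d_*|\le\zeta^{1/3}$, then w.h.p. there is a set $U$ with $|U|=o_k(1)T$ such that two solutions in one cluster differ only on $U$, on isolated variables and on leaves of twins. Moreover, writing $L_\alpha$ for the maximum of $L$ on the cluster $\alpha$,*
$$L_\alpha-|U|\le L(A)\le L_\alpha\ \ (A\in\alpha),\qquad 2^{I+L_\alpha}\le|\alpha|\le2^{I+L_\alpha+|U|}.$$

*Proof.* Join two variables if they share a clause. Call a set $\Delta$ *closed* if no clause meets it exactly once and each of its components has at least three variables. Unions of closed sets are closed. A closed set satisfies $\sum_a(|a\cap\Delta|-1)_+\ge2|\Delta|/3$.

Let $u=\|\Delta\|\le1/d$ and $z=1/(du)\ge 1$. For a random clause $a$,
$$\mathbb E\big[z^{(|a\cap\Delta|-1)_+};\,|a\cap\Delta|\ne1\big]\le1-u+\frac{u^2}2+\sum_{j\ge2}\frac{z^{j-1}u^j}{j!}\le e^{-u+2u/d}.$$
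So the expected number of closed sets of this size is at most
$$\Big(\frac{ek}u\,e^{2-d}(du)^{2/3}\Big)^{|\Delta|}=\big(e^3\lambda d^{2/3}u^{-1/3}\big)^{|\Delta|}.$$
This is at most $2^{-|\Delta|}$ when $u\ge(\lambda d)^3$. Hence w.h.p. no closed set has $(\lambda d)^3\le\|\Delta\|\le1/d$. Forming the union one set at a time, we see that the union $U_0$ of all closed sets with $\|\Delta\|\le1/d$ has $\|U_0\|<(\lambda d)^3$.

Let $U$ consist of $U_0$, the leaves of clauses with three or more leaves, and the $o(n)$ variables that share two clauses with another variable. Then $|U|=o_k(1)T$.

If $A,B$ lie in one cluster, every clause meets $A\triangle B$ in zero or two variables. A component of $A\triangle B$ of size one is an isolated variable. A component of size two lies in $U$ or is the pair of leaves of a twin. The other components form a closed subset of $U_0$. This proves the first claim and the bounds on $L(A)$.

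Within a cluster, the values on $U$ therefore determine all variables except the isolated ones and the leaves of twins. There are exactly $2^{I+L(A)}$ ways to reassign those variables in a solution $A$, and all stay in its cluster because $I+2T=o_k(1)n/k$. The bounds on $|\alpha|$ follow. $\square$

Call a variable *flexible* if it is isolated, a leaf, or in $U$. There are $o_k(1)n/k$ flexible variables, and every other variable is constant on each cluster.

## 5 Proof of the cluster count (Theorem 1 (b))

The main task is to show that exponentially many clusters cannot all disappear in a short time. We do this with violations allowed, and so we first show that a few violations can be removed cheaply.

### 5.1 Removing violations

**Proposition 3.** *Suppose that, along some sequence of $n$, w.h.p. $F_m$ has an assignment violating at most $n/\beta$ clauses. Then $m_{\rm sat}\ge m-k^{-10}n$ for all large $n$ in the sequence.*

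We raise the number of permitted violations one at a time, following the deletion argument for $k$-SAT in [20, 21]. The replacement of short constraints by batches of full clauses goes back to [7, 1, 3]. We need a different tail estimate from theirs, one that applies to Exact Cover and has constants polynomial in $k$.

Let $\tau_j$ be the largest $i\le M$ such that some assignment violates at most $j$ clauses of $F_i$. A clause $a_0$ of $F_M$ is *$(j,s)$-pivotal* if ignoring it increases $\tau_j$ by at least $s$. Let $V_0$ be the union of the clauses of $F_M$ that meet $a_0$. The *gadget* of $a_0$ is the set of clauses meeting $V_0$. We call $a_0$ *tree-like* if the incidence graph between $V_0$ and the gadget is a tree.

**Lemma 4.** *For $j\ge0$ and $k^{1000}\le s\le n$, a given clause $a_0$ of $F_M$ is both tree-like and $(j,s)$-pivotal with probability at most $s^{-2}$.*

*Proof.* Put $r=\lfloor s^{1/100}\rfloor$ and $H=\lfloor s^{1/10}\rfloor$.

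*Exposure.* As we explore the gadget, a variable lies in more than $s^{1/400}$ new clauses with probability at most $\exp(-s^{1/400})$. So the gadget has more than $r$ clauses with probability at most $s^{-3}$.

Condition on $V_0$ and on the intersection of every clause with $V_0$. Assume that $a_0$ is tree-like and that its gadget has at most $r$ clauses. Let $V=[n]\setminus V_0$. The *outer* clauses, those outside the gadget, are uniform $k$-subsets of $V$. A gadget clause disjoint from $a_0$ consists of one variable of $V_0$, its *anchor*, and a uniform $(k-1)$-subset of $V$, its *port*. All ports and outer clauses are independent.

*Robust families.* A *constraint* is a condition $|A\cap a|=\sigma$, where $a$ is a $(k-1)$-subset of $V$ and the *sign* $\sigma$ is $0$ or $1$. A set of conditions *kills* a family $S\subseteq2^V$ if no member of $S$ satisfies them all. Impose each constraint independently with probability $p=H/\binom{|V|}{k-1}$. Call $S$ *robust* if it is killed with probability less than $1/2$. Supersets of robust families are robust. We claim:

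$(\ast)$ If $S$ is not robust, a batch of $(20Hk)^4$ random clauses on $V$ kills it with probability at least $0.1$.

To prove this we may draw all variables independently, at a total cost $o(1)$ in probability. Then $2H$ random constraints of each sign kill $S$ with probability at least $0.3$. Split each constraint of sign $0$ into $k-1$ conditions $v\notin A$. This leaves $2Hk$ independent conditions.

If a random condition of either kind kills a family with probability $q$, then a random clause kills it with probability at least $q^2$. For conditions $v\notin A$, this is because a clause with two variables that are true throughout the family kills it. For constraints of sign $1$, the clause $(v_1,\dots,v_k)$ kills the family if the constraints on $(v_1,\dots,v_{k-2},v_{k-1})$ and on $(v_1,\dots,v_{k-2},v_k)$ each do, and Jensen's inequality applies.

Let $\epsilon=1/(20Hk)$. Since $1-(1-q^2)^{\epsilon^{-3}}\ge q-\epsilon$, replacing one condition by $\epsilon^{-3}$ clauses lowers the killing probability by at most $\epsilon$. Replacing all conditions in turn proves $(\ast)$.

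*First exceptional event.* A *state* $\omega=(P,\sigma,j')$ consists of a set $P$ of ports, signs $\sigma\in\{0,1\}^P$, and an integer $j'\in[j-r,j]$. Let $S_\omega(i)$ be the family of $A\subseteq V$ that satisfy these port constraints and violate at most $j'$ outer clauses of $F_i$. It decreases with $i$.

Let $i_\omega$ be the first time at which $S_\omega(i)$ is not robust and every $A\subseteq V$ violates at least $j+1-r$ outer clauses. From then on, by $(\ast)$, each batch of outer clauses has conditional probability at least $0.1$ of adding a violation to every remaining member. After $r$ such batches the family is empty. The next $s-1$ clauses contain at least $s^{0.55}$ batches. Hence, except with probability $3^r(r+1)e^{-\sqrt s}$,
$$S_\omega(i)=\emptyset\quad\text{for every state }\omega\text{ and all }i\in[i_\omega+s-1,M].\tag{2}$$

*Second exceptional event.* Let $S^*_\omega$ be the smallest robust family among the $S_\omega(i)$. Apply Proposition 1 to the sets of at most $r$ constraints that kill $S_\omega^*$, obtaining $\mathcal G_\omega$. If no $S_\omega(i)$ is robust, put $\mathcal G_\omega=\emptyset$. The family $\mathcal G_\omega$ depends only on the outer clauses and on the ports in $P$.

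A set of $u\ge1$ ports outside $P$ is *dangerous for $\omega$* if, with suitable signs, it gives a member of $\mathcal G_\omega$ of size $u$. Given the outer clauses and the ports in $P$, this has probability at most $2^uu!\,(C\ln r/H)^u$.

A *chain* consists of a value $j'$, disjoint nonempty sets of ports $P_1,P_2,\dots$, and signs $\sigma$ on their union, such that each $P_i$ is dangerous for $(P_1\cup\dots\cup P_{i-1},\sigma,j')$. The expected number of chains with $u$ ports in all is at most
$$(r+1)(Cr^2\ln r/H)^u\le(r+1)s^{-0.07u}.$$
So, except with probability $s^{-3}$, every chain has fewer than $50$ ports.

*Repair.* Exclude both exceptional events and suppose that $a_0$ is $(j,s)$-pivotal. Put $i=\tau_j+1$ and $i'=\tau_j+s$. Some assignment $A$ violates at most $j$ clauses of $F_{i'}$ other than $a_0$. Say that $j-j'$ of these are in the gadget. We *keep* the gadget clauses of $F_{i'}$ that $A$ satisfies, and give each kept port $a$ the sign $\sigma_a=|A\cap a|$.

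Let $P$ be any set of kept ports and let $\omega=(P,\sigma,j')$. Then $A\cap V\in S_\omega(i')$, so (2) gives $i_\omega>i$. As $i>\tau_j$, every assignment violates at least $j+1-r$ outer clauses of $F_i$. Hence $S_\omega(i)$ is robust and contains $S^*_\omega$.

Start from $P=\emptyset$ and add dangerous sets of kept ports for as long as possible. We stop with $|P|<50$. At that point no choice of signs on the other kept ports kills $S^*_\omega$.

We now assign the variables of $V_0$.

1. The anchors of the ports in $P$ are *pinned* to their values in $A$.
2. Choose $v\in a_0$ that shares no clause with a pinned variable, and set it true. Such a $v$ exists since $k>50$.
3. In each clause that meets $a_0$, avoids $v$, and has no true pinned variable, set true one unpinned variable outside $a_0$.
4. Set the rest of $V_0$ false.

This satisfies $a_0$ and every kept clause meeting $a_0$. Each remaining kept clause now prescribes a sign for its port, and on $P$ this sign is $\sigma$. Some member of $S^*_\omega\subseteq S_\omega(i)$ realizes all these signs. The combined assignment violates at most $j'+(j-j')=j$ clauses of $F_i$, contradicting $i>\tau_j$. $\square$

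*Proof of Proposition 3.* If $\tau_{j+1}\ge\tau_j+s$, an assignment witnessing $\tau_{j+1}$ violates exactly $j+1$ clauses, and each of them is $(j,s)$-pivotal. Let $\mathcal A_j$ be the event that at most $(j+1)/2$ clauses of $F_M$ fail to be tree-like. For $s\ge k^{1000}$, Lemma 4 gives
$$\Pr[\tau_{j+1}-\tau_j\ge s,\ \mathcal A_j]\le\frac{2n}{(j+1)s^2}.$$
Summing over $s$, and then over $j$, we obtain for $j_1<j_2$
$$\mathbb E[\tau_{j_2}-\tau_{j_1};\,\mathcal A_{j_1}]\le k^{1000}j_2+C\sqrt{nj_2}.\tag{3}$$

A clause that is not tree-like is within bounded distance of a cycle of length at most $8$ in the incidence graph. The expected number of such clauses is bounded. By the usual Poisson limit for short cycles, $\Pr[\mathcal A_0]$ is bounded away from zero as $n\to\infty$.

Put $j_0=\lfloor n^{2/3}\rfloor$ and $m'=m-\lfloor k^{-11}n\rfloor$. The event $\mathcal A_{j_0}$ holds w.h.p. By (3) with $j_1=j_0$ and $j_2=\lfloor n/\beta\rfloor$, we have $\tau_{j_0}\ge m'$ with probability at least $1/2$. Azuma's inequality for the minimum number of violations then gives $\tau_{2j_0}\ge m'$ w.h.p.

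By (3) again, $\mathbb E[\tau_{2j_0}-\tau_0;\mathcal A_0]=o(n)$. So $\tau_0\ge m'-o(n)$ with probability bounded away from zero. Proposition 2 completes the proof. $\square$

### 5.2 The cost of one clause

In this subsection $\zeta\le\eta\le\eta_0$. A probability is *negligible* if it is at most $\exp(-c\ln^2k)$ for large $n$.

A distribution $\nu$ on assignments is *diffuse* if independent samples $A,B$ satisfy
$$\mathbb E\,|\|A\|-x|\le\eta,\qquad\mathbb E\,\|A\cap B\|\le\eta .$$
Its marginals $p_v=\nu(v\in A)$ then satisfy $\sum p_v\le3n/k$ and $\sum p_v^2\le\eta n/k$. Call $v$ *heavy* if $p_v>\eta^{0.1}$. At most a fraction $\eta^{0.8}/k$ of the variables are heavy.

For a list $a$ of variables, let $X_a$ be the set of assignments making exactly one entry true, and $Y_a$ the set making none true. A *random list* has independent uniform entries. It differs from a uniform subset by $o(1)$ in total variation.

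**Lemma 5.** *Let $\nu$ be diffuse and let $a$ be a random list of length between $k-2\ln^2k$ and $k$.*

*(i) $\nu(X_a)$ has mean $e^{-h}+O(\eta)$ and variance $O(\eta)$.*

*(ii) The probability that $a$ has at most one heavy entry and $\nu(X_a)<0.01$ is at most $\exp(-k^c)$.*

*Proof.* The mean is obtained by averaging a binomial probability over $A$. Changing an entry from $v$ to $v'$ changes $\nu(X_a)$ by at most $p_v+p_{v'}$, so Efron–Stein bounds the variance.

For (ii), condition on the position and value of the heavy entry, or on there being none. The other entries are independent uniform non-heavy variables. The conditional mean of $\nu(X_a)$ is at least $e^{-x}-o_k(1)>0.06$. Its Doob martingale has increments at most $2\eta^{0.1}$ and total conditional variance $O(\eta)$. Apply Freedman's inequality. $\square$

We shall count both assignments and clusters, with one functional. Fix parameters $\gamma\in[0,\ln^2k]$ and $b\in(0,\infty]$. Give $A$ the weight
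$$\exp\big(-\beta\,\mathrm{viol}_F(A)-\gamma\,\big||A|-xn/k\big|\big).$$
A family is *admissible* if distinct members satisfy $\|A\cap B\|\le b$. For a set $E$ of assignments, let $W_F(E)$ be the largest total weight of an admissible family contained in $E$. Let $\nu_E$ be the normalized weight on a fixed optimal family. The function $W_F$ is monotone and subadditive, and
$$W_F(E\cap E')\ge W_F(E)\,\nu_E(E').\tag{4}$$

We say that $F$ is *$(\eta,\Lambda)$-spread* if every admissible family of weight at least $\Lambda$ has diffuse normalized weight. It is *stably* spread if this remains true after deleting any $\ln^2k$ or fewer clauses.

Write $W_m=W_{F_m}(2^{[n]})$ and $f(m)=\mathbb E\ln W_m$. One clause changes $\ln W_m$ by at most $\beta$. So $|\ln W_m-f(m)|\le n^{0.6}$ w.h.p., uniformly in $m$.

**Lemma 6.** *Let $F$ be $(\eta,\Lambda)$-spread, let $E$ be fixed, and let $a$ be a random list of length $k-1$ or $k$. Except with probability $\exp(-c\ln^3k)$,*
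$$W_F(E\cap Y_a)\ge\Lambda\quad\Longrightarrow\quad W_F(E\cap X_a)\ge0.01\,W_F(E\cap Y_a).$$

*Proof.* We use a fingerprint argument in the style of [14]. For a set $P$ of positions, let $E_P$ consist of the members of $E$ that make the entries in $P$ false. If $W_F(E_P)\ge\Lambda$, then $\nu_{E_P}$ is diffuse, and it depends only on those entries. Under the premise of the implication, this is the case for every $P$.

Start from $P=\emptyset$. While some position outside $P$ has an entry that is heavy for $\nu_{E_P}$, add it to $P$. The probability of making $J=\lceil\ln^2k\rceil$ steps is at most $k^J(\eta^{0.8}/k)^J\le\exp(-c\ln^3k)$.

Otherwise we stop at a set $P$ with $|P|<J$ and no heavy entry outside $P$. By Lemma 5 (ii) and a union bound over at most $k^J$ sets $P$, we may assume $\nu_{E_P}(X_a)\ge0.01$. Now apply (4) and $E\cap Y_a\subseteq E_P$. $\square$

The next lemma uses the randomness of the instance to show that a given variable can almost always be made false at small cost.

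**Lemma 7.** *Suppose that $F=F_m$ is w.h.p. stably $(\eta,\Lambda)$-spread. Fix a variable $v$, and let $E$ be the set of assignments that avoid a fixed set of variables. Except with negligible probability,*
$$W_F(E)\ge e^{\sqrt n}\Lambda\quad\Longrightarrow\quad W_F(E\cap\{v\notin A\})\ge e^{-7\ln^2k}\,W_F(E).$$

*Proof.* Let $\{v\}\cup a_1,\dots,\{v\}\cup a_r$ be the clauses containing $v$, and let $F^-$ consist of the other clauses. Except with negligible probability, $r\le\ln^2k$ and $F^-$ is spread. Given $r$ and $F^-$, we may treat the $a_i$ as independent random lists.

Assume that $W_F(E\cap\{v\notin A\})<W_F(E)/2$, since otherwise we are done. Split the assignments containing $v$ according to the set $P\subseteq[r]$ of these clauses that they satisfy. By subadditivity, for some $P$,
$$e^{-\beta(r-|P|)}\,W_{F^-}\Big(E\cap\{v\in A\}\cap\bigcap_{i\in P}Y_{a_i}\Big)\ge2^{-r-1}W_F(E).$$
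Use Lemma 6 to replace each $Y_{a_i}$ by $X_{a_i}$ in turn, conditioning on the other lists. This loses a factor of at most $100^r$. Over all $P$ there are at most $r2^r$ applications, so the total failure probability is negligible.

Finally, remove $v$ from every member of an optimal family. The family stays admissible and inside $E$, and the clauses in $P$ are now satisfied. The size penalty costs at most a factor $e^\gamma$. The total loss is at most $2\cdot200^re^\gamma\le e^{7\ln^2k}$. $\square$

**Proposition 4.** *Suppose that $F_m$ is w.h.p. stably $(\eta,\Lambda)$-spread and that $f(m)\ge\ln\Lambda+n^{2/3}$. Then, for large $n$,*
$$f(m)-f(m+1)\le h+C\eta .$$

*Proof.* Let $a=(v_1,\dots,v_k)$ be the new clause. Put $W=W_{F_m}$ and $\Delta=\ln W_m-\ln W_{m+1}$. Then $\Delta\le\beta$ and $W_{m+1}\ge W(X_a)$.

We first prove a crude bound. Let $E_i$ be the set of assignments avoiding $v_1,\dots,v_i$, and put $\Delta_i=\ln W(E_{i-1})-\ln W(E_i)$. By Lemma 7, except with negligible probability, $\Delta_i\le7\ln^2k$ for all $i$.

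Put $q_i=\nu_{E_{i-1}}(v_i\in A)$, or $q_i=0$ if $\nu_{E_{i-1}}$ is not diffuse. On the event just described, (4) also gives $\Delta_i\le-\ln(1-q_i)$. The two bounds together give $\Delta_i\le14q_i\ln^2k$.

Each $q_i$ lies in $[0,1]$ and has conditional mean at most $4/k$. So $\mathbb E\exp(\sum q_i)\le C$, and $\sum q_i\le\ln^2k$ except with negligible probability. This gives $W(Y_a)\ge e^{-14\ln^4k}W_m$. By Lemma 6, $\Delta\le15\ln^4k$ except with negligible probability.

Now let $\nu=\nu_{E_0}$, which is w.h.p. diffuse. By (4), $\Delta\le-\ln\nu(X_a)$. Two heavy entries occur with probability at most $\eta^{1.6}$, so Lemma 5 (ii) gives $\Pr[\nu(X_a)<0.01]\le2\eta^{1.6}$. Therefore
$$\mathbb E\Delta\le\mathbb E\big[-\ln\max\{\nu(X_a),0.01\}\big]+30\eta^{1.6}\ln^4k+\beta e^{-c\ln^2k}.$$
The first term is at most $h+C\eta$, by Lemma 5 (i) and Taylor's formula at $e^{-h}$. The other two terms are at most $\eta$. $\square$

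### 5.3 Two applications

In both applications the failure probabilities are uniform in $m$, so Proposition 4 can be iterated.

**Proposition 5.** *For large $k$ and all large $n$, $\ |km_{\rm sat}/n-d_*|\le2\sqrt\zeta$.*

*Proof.* At $d=d_*+\sqrt\zeta$ the bound (1) is negative for all $z$, which gives the upper bound.

For the lower bound take $\gamma=\ln^2k$ and $b=\infty$. For $d=km/n\le d_*-\sqrt\zeta$ put
$$\eta_m=\zeta\,e^{C_1d/\ln k},\qquad\ln\Lambda_m=\frac nk\Big(\varphi_d(x)-\frac{c_0}8\,\eta_m\ln k\Big),$$
where $C_1$ is a large absolute constant. Note that $\eta_m=O(\zeta)$.

With the size penalty included, (1) shows that sets with $|\|A\|-x|\ge\eta_m/2$ have exponent at most $\varphi_d(x)-\gamma\eta_m/3$. Next consider pairs of the other sets with $\|A\cap B\|\ge\eta_m/2$. In Lemma 1, the penalty absorbs the term $C\sigma\ln k$, and the bracket is at least $\eta_m/2$. So these pairs have exponent at most $2\varphi_d(x)-\frac13c_0\eta_m\ln k$.

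By Markov's inequality, the total weights of these two classes are w.h.p. exponentially smaller than $\Lambda_m$ and $\Lambda_m^2$ respectively. Deleting $\ln^2k$ clauses changes weights by a factor that is bounded as $n\to\infty$. Hence $F_m$ is w.h.p. stably $(\eta_m,\Lambda_m)$-spread.

Stirling's formula gives $f(0)\ge\ln\Lambda_0+n^{2/3}$. Also
$$\ln\Lambda_m-\ln\Lambda_{m+1}\ge h+c_0C_1\eta_m/8 .$$
If $C_1$ is large, Proposition 4 and induction give $f(m)\ge\ln\Lambda_m+n^{2/3}$ up to $d=d_*-\sqrt\zeta$. At that point $\Lambda_m>1$, so w.h.p. some assignment has weight at least $2^{-n}$. It violates at most $n/\beta$ clauses, and Proposition 3 applies. $\square$

The value of $m$ in Theorem 1 thus has $|d-d_*|\le3\sqrt\zeta$, and Lemmas 2 and 3 apply to it.

*Upper bound in part (b).* Take $\gamma=0$ and $b=\eta_0/2$. By Lemma 2, one representative from each cluster forms an admissible family, so $N\le W_m$.

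All weights are now at most $1$. Two samples from a family of weight at least $n$ therefore coincide with probability at most $1/n$. With Lemma 2 (i), this shows that w.h.p. all $F_i$ with $i\ge m_0$ are stably $(\eta_0,n)$-spread.

Put $m_1=m_{\rm sat}+\lceil2k^{-10}n\rceil$, and suppose that $f(m)\ge(h+C\eta_0)(m_1-m)+2n^{2/3}$ for infinitely many $n$. Iterating Proposition 4 gives $f(m_1)\ge2n^{2/3}$. So w.h.p. $F_{m_1}$ has an assignment with at most $n/\beta$ violations, contradicting Proposition 3. Hence w.h.p.
$$\ln N\le(h+C\eta_0)(t\kappa+2k^{-10})n+o(n).$$
This suffices, since $k^{-10}=o_k(1)\kappa$.

*Lower bound in part (b).* Condition on $F_m$. If a member of a cluster satisfies a new clause, then either the representative satisfies it or the clause contains a flexible variable. This has probability at most $e^{1-e}+o_k(1)$. Hence
$$\Pr[F_{m+j}\text{ is satisfiable}\mid F_m]\le N\big(e^{1-e}+o_k(1)\big)^j .$$
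For $j=\lfloor(1-1/k)t\kappa n\rfloor$, the left side is w.h.p. at least $1/2$, by Proposition 2. This gives the lower bound. $\square$

## 6 Proof of the Poisson–Dirichlet law (Theorem 1 (c))

If part (c) fails, it fails along a sequence $k\to\infty$, $t_k\to t\in[0,1]$, in which $n=n(k)$ can be taken as large as we please. We fix such a sequence, with $n(k)$ so large that all errors vanishing as $n\to\infty$ also vanish along it. In particular $N\to\infty$ and $T/\ln n\to\infty$ in probability. In this section all limits are taken along this sequence. We must show that the partition converges to the $\mathrm{PD}(\theta(t))$ partition.

For $\theta\in[0,2]$, let $\mu_\theta$ be the distribution on solutions proportional to $2^{(\theta-1)L(A)}$. Thus $\mu_1$ is uniform.

### 6.1 A finite model

Fix $K$. A *mark* is a vector $z\in\{0,1,2\}^{2K}$. Let $P_0$ be the law of $2K$ independent Poisson variables of mean $e$, each capped at $2$. Let $B(z)$ and $B'(z)$ count the zeros among the first $K$ and the last $K$ coordinates. Put $\xi(z)=2^{\theta B}3^{B'}$ if no coordinate equals $2$, and $\xi(z)=0$ otherwise.

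Given positive numbers $w_0,\dots,w_J$, the *finite model* is as follows.

- Classes $\alpha=1,\dots,J$ receive independent marks $z_\alpha\sim P_0$ and have masses $w_\alpha\xi(z_\alpha)$.
- Class $0$, the *dust*, has mass $w_0\mathbb E\xi$. The total mass is denoted by $Z$.
- Samples choose classes independently, with probabilities proportional to the masses.
- Samples in the same class $\alpha\ge1$ form a block and carry the mark $z_\alpha$.
- Each dust sample forms its own block and receives a fresh mark, with law proportional to $\xi P_0$.

**Lemma 8.** *Fix $\theta$, $K$ and $\ell$. Choose $K$ twins and $K$ triples of $F_m$ at random, and draw $A_1,\dots,A_\ell$ independently from $\mu_\theta$. For some slowly growing $J$ and suitable random weights, this experiment can be coupled with the finite model so that, with probability $1-o(1)$:*

*(i) the two partitions agree;*

*(ii) the values $B,B'$ of the first sample are the numbers of chosen twins and triples in which $A_1$ has a true leaf;*

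*(iii) the non-dust samples are those lying in $J$ clusters that are determined by $F_m$ and the chosen clauses.*

*Proof.* Let $F^-$ be the instance without the chosen clauses. For fixed $k$, the ratios $T/n$ and $T'/n$ are bounded and concentrated at positive values. By exchangeability we may therefore, up to $o(1)$ in total variation, condition on the last $2K$ clauses being $K$ twins and $K$ triples, and choose those.

Given $F^-$, the probability of that event is, up to $o(1)$, a positive continuous function of the fraction of isolated variables of $F^-$. This fraction is concentrated. So we may assume that $F^-$ has the law of $F_{m-2K}$ and that the chosen clauses are conditionally independent. Each consists of two or three isolated variables of $F^-$, together with $k-2$ or $k-3$ *other entries* that are uniform among the non-isolated variables.

There are $o(n/k)$ flexible variables in $F^-$. So, again up to $o(1)$, the other entries are independent uniform variables, and none of them is flexible. In particular the chosen clauses do not change which clauses of $F^-$ are twins.

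Give each cluster of $F^-$ the mark that records, for each chosen clause, the number of true other entries, capped at $2$. It does not depend on the representative. A twin with no true other entry has two completions, each of weight $2^{\theta-1}$, and a triple has three, each of weight $1$. Hence the $\mu_\theta$-masses of the clusters of $F_m$ are proportional to $w_\alpha\xi(z_\alpha)$, where $w_1\ge w_2\ge\cdots$ are the $\mu_\theta$-masses of the clusters of $F^-$.

By Lemma 2, the representatives have $\|A\|\to e$ and pairwise $\|A\cap B\|\to0$. By Poisson approximation, the marks of any fixed number of clusters converge to independent samples of $P_0$, uniformly over the choice of clusters. This handles the first $J$ clusters.

Put $w_0=\sum_{\alpha>J}w_\alpha$. The same fact for pairs of clusters gives, for every mark $z$,
$$\mathbb E\Big[\Big(\sum_{\alpha>J}w_\alpha\mathbf 1\{z_\alpha=z\}-w_0P_0(z)\Big)^2\ \Big|\ F^-\Big]\le w_Jw_0+o(w_0^2).$$
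As $J\to\infty$, with probability $1-o(1)$ we have $Z\ge c_K(Jw_J+w_0)$ for a constant $c_K>0$. Since $\sqrt{w_Jw_0}\le(Jw_J+w_0)/\sqrt J$, the displayed fluctuations are $o(Z)$ in probability. Also, each cluster $\alpha>J$ has new mass $O(1/J)$, so two samples meet in such a cluster with probability $o(1)$. These clusters can therefore be replaced by dust. $\square$

The lemma holds for every fixed $K$, so it also holds when $K\to\infty$ slowly enough, which we now assume. Given $F_m$ and $A_1$, the count in (ii) for twins is hypergeometric. Hence
$$B/K-L(A_1)/T\to0\quad\text{in probability.}\tag{5}$$

### 6.2 The Parisi parameter

**Lemma 9.** *For a uniform solution $A$, we have $L(A)/T\to y(\theta(t))$ in probability.*

*Proof.* Fix $\theta\in(0,2]$. For a dust sample, $B$ has law $\mathrm{Bin}(K,y(\theta))$. Next suppose that the sample lies in class $\alpha\ge1$, and condition on $B'$ and on the other marks. Then
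$$\Pr[B=i]\ \propto\ \binom Ki e^{-i}\frac{\xi}{w_\alpha\xi+Z'},\qquad\xi=2^{\theta i}3^{B'},$$
where $Z'>0$ is the mass of the other classes. The ratio $\xi/(w_\alpha\xi+Z')$ increases with $i$, while $1/(w_\alpha\xi+Z')$ decreases. So this law lies stochastically between $\mathrm{Bin}(K,y(0))$ and $\mathrm{Bin}(K,y(\theta))$.

Let $\langle L\rangle_\theta$ be the mean of $L$ under $\mu_\theta$. By (5) and Lemma 8, with probability $1-o(1)$,
$$y(0)-o(1)\le\langle L\rangle_\theta/T\le y(\theta)+o(1),\tag{6}$$
$$\langle L\rangle_\theta/T=y(\theta)+o(1)\quad\text{if every cluster has }\mu_\theta\text{-mass at most }1/n.\tag{7}$$
For (7) we used that, in this case, the sample lies in one of the $J$ distinguished clusters with probability at most $J/n$.

Define
$$\Phi_k(\theta)=\frac1T\ln\Big(2^{-I}\sum_{A\text{ solution}}2^{(\theta-1)L(A)}\Big),\qquad s_k=\frac{\ln2}T\max_AL(A).$$
The function $\Phi_k$ is convex, and $\Phi_k'(\theta)=\langle L\rangle_\theta\ln2/T\le s_k$. By Lemma 3,
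$$\Phi_k(\theta)=\frac1T\ln\sum_\alpha2^{\theta L_\alpha}+o(1).$$
So the largest $\mu_\theta$-mass of a cluster is $\exp(T(\theta s_k-\Phi_k(\theta)+o(1)))$. By part (b), $\Phi_k(0)\to(e-1)t$.

The pairs $(\Phi_k,s_k)$ are tight in $C[0,2]\times\mathbb R$. Let $(\Phi,s)$ be a subsequential limit in law. Apply (6) and (7) at rational $\theta$ and use convexity. Almost surely,
$$\Phi(0)=(e-1)t,\qquad\Phi(\theta)\ge\theta s,\qquad\psi'(0)\le\Phi'(\theta)\le\min\{s,\psi'(\theta)\},$$
and $\Phi'=\psi'$ wherever $\Phi(\theta)>\theta s$.

The function $\Phi(\theta)-\theta s$ is nonnegative and nonincreasing. Let $\theta_0$ be its first zero, or $2$ if there is none. On $[0,\theta_0]$ we have $\Phi=(e-1)t+\psi$. For $\theta<\theta_0$, the inequality $\Phi(\theta)>\theta s\ge\theta\psi'(\theta)$ says that $D(\theta)<(e-1)t$.

If $\theta_0<2$, then $\Phi(\theta)=\theta s$ on $[\theta_0,2]$, so $s\le\psi'(\theta)$ for all $\theta>\theta_0$. Also $s\ge\psi'(\theta_0)$: this follows by continuity from the left if $\theta_0>0$, and from $\Phi'\ge\psi'(0)$ if $\theta_0=0$. Thus $s=\psi'(\theta_0)$ and $D(\theta_0)=(e-1)t$.

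In all cases $\min\{\theta_0,1\}=\theta(t)$, and $\Phi$ is differentiable at $1$ with $\Phi'(1)=y(\theta(t))\ln2$. The mean of $2^{uL}$ under $\mu_1$ is $\exp(T(\Phi_k(1+u)-\Phi_k(1)))$. Chernoff's bound, with small $u$ of either sign, now proves the lemma. $\square$

### 6.3 The law of the partition

The idea that stability under independent reweighting forces Poisson–Dirichlet weights comes from [25], and (8) below is a Ghirlanda–Guerra identity [8]. Here we derive it directly from Lemma 9, using the auxiliary Gamma variable familiar from normalized random measures [12].

Use the finite model for the uniform measure, so that $\xi=2^B3^{B'}$. From now on write $\theta=\theta(t)$. By (5) and Lemma 9, $B/K\to y(\theta)$.

Fix a partition $\pi$ of $\{1,\dots,\ell\}$ in which the block of $1$ has size $j$. We also write $\pi$ for the event that the first $\ell$ samples produce it. By exchangeability and induction on $\ell$, it suffices to prove
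$$\Pr[\pi,\ \text{sample }\ell+1\text{ joins the block of }1]-\frac{j-\theta}\ell\Pr[\pi]\to0.\tag{8}$$

Let $\Gamma$ be an independent $\mathrm{Gamma}(\ell)$ variable. If sample $1$ lies in class $\alpha\ge1$, put $G=\Gamma w_\alpha\xi(z_\alpha)/Z$. If it is dust, put $G=0$. Then $G\le\Gamma$, and the first probability in (8) equals $\mathbb E[G;\pi]/\ell$.

Given the weights, the joint density of the marks, the classes $\alpha_1,\dots,\alpha_\ell$ of the samples, and $u=\Gamma/Z$ is
$$\prod_\alpha P_0(z_\alpha)\cdot\prod_{i\le\ell}\mathrm{mass}(\alpha_i)\cdot\frac{u^{\ell-1}e^{-uZ}}{(\ell-1)!}.$$
Keep $u$ and the classes fixed, and change one twin coordinate of the mark of sample $1$ from $1$ to $0$. This doubles $G$ and multiplies the density by $e^{-1}2^je^{-G}$. The same change in a triple coordinate triples $G$ and multiplies the density by $e^{-1}3^je^{-2G}$. Both factors are also correct for the mark of a dust sample, where $j=1$ and $G=0$.

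Summing over coordinates gives, for bounded continuous $f$,
$$\mathbb E\big[B\,f(G,\tfrac{B'}K);\pi\big]=e^{-1}2^j\,\mathbb E\big[(K-B)\,e^{-G}f(2G,\tfrac{B'}K);\pi\big],$$
$$\mathbb E\big[B'f(G,\tfrac{B'}K);\pi\big]=e^{-1}3^j\,\mathbb E\big[(K-B')\,e^{-2G}f(3G,\tfrac{B'+1}K);\pi\big].$$
Let $Q(dg,dv)$ be a subsequential limit of the law of $(G,B'/K)$ restricted to $\pi$. Divide by $K$ and use $(1-y(\theta))/y(\theta)=e\,2^{-\theta}$. We obtain
$$\int f\,dQ=2^{j-\theta}\int e^{-g}f(2g,v)\,dQ,\tag{9}$$
$$\int vf\,dQ=e^{-1}3^j\int(1-v)\,e^{-2g}f(3g,v)\,dQ.\tag{10}$$
These are identities between finite measures, so they hold for all nonnegative measurable $f$. Since $G\le\Gamma$, the claim (8) amounts to $\int g\,dQ=(j-\theta)\int dQ$.

If $j=\theta=1$, then (9) with $f=1$ forces $g=0$ almost everywhere, as required.

Otherwise $j>\theta$, and (9) with $f=\mathbf 1\{g=0\}$ shows that $Q$ has no mass at $g=0$. Put $R=g^{\theta-j}e^gQ$. By (9), $R$ is invariant under $g\mapsto2g$. It therefore defines a finite measure on $\mathbb T\times[0,1]$, where $\mathbb T$ is the circle $(0,\infty)/2^{\mathbb Z}$. On this space (10) becomes
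$$\int vf(g,v)\,dR=e^{-1}3^\theta\int(1-v)f(3g,v)\,dR .$$
Taking $f$ to depend only on $v$ shows that $v=e^{-1}3^\theta(1-v)$ almost everywhere. So $v$ is a positive constant, and $R$ is also invariant under $g\mapsto3g$.

This map is an irrational rotation of $\mathbb T$, so the $g$-marginal of $R$ is a multiple of $dg/g$. The $g$-marginal of $Q$ is then a multiple of $g^{j-\theta-1}e^{-g}\,dg$, whose normalized mean is $j-\theta$. This proves (8) and completes the proof of Theorem 1. $\square$

## 7 Remarks

For fixed large $k$, Corollary 1 shows that two random solutions share a cluster with probability bounded away from zero when $t\le t_2<t_*$. Earlier in the same window this probability tends to zero, so there is a transition at fixed $k$.

**Corollary 2.** *If $k$ is sufficiently large and $t\in[1/2,1]$, then w.h.p. every cluster contains an exponentially small fraction of the solutions.*

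*Proof.* By Lemma 3, the sizes of two clusters differ by a factor of at most $2^{T+|U|}\le e^{0.7\kappa n}$. By Theorem 1 (b), $N\ge e^{0.8\kappa n}$. $\square$

The proof of Lemma 9 also counts the solutions. Let $\mathcal S$ be the solution set. As $n\to\infty$ and then $k\to\infty$, in probability,
$$\frac{\ln|\mathcal S|-I\ln2}{\kappa n}\ \to\ \begin{cases}y(\theta(t))\ln2,&0<t\le t_*,\\ (e-1)t+\psi(1),&t_*\le t\le1.\end{cases}$$
Since $\theta(t)$ is of order $\sqrt t$ near zero, this limit has a square-root singularity at the satisfiability threshold. These formulas resemble those of the random subcube model [18], with twins playing the part of free coordinates.

Triples are too rare to affect any of the constants, but our proof needs them. Twins change weights only by powers of $2$, so (9) alone would allow log-periodic laws. The factor $3$ excludes these.

## 8 Conclusions

For large $k$, random $k$-Exact Cover has a condensed phase in which its overlap distribution has discontinuous support. As $k\to\infty$, this phase follows the 1-RSB description with the Parisi parameter of Definition 4.

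Two questions remain. The first is whether, for fixed large $k$, each of the two intervals in Corollary 1 carries a single atom and the weights are exactly Poisson–Dirichlet. This would require control of the small correlations between different clusters, which we remove by letting $k$ grow. The second is the case of small $k$, in particular $k=3$, where flexible variables are no longer rare and our description of the clusters does not apply.

## References

[1] E. Abbe, A. Montanari. On the concentration of the number of solutions of random satisfiability formulas. *Random Structures & Algorithms* 45 (2014).

[2] Y. Boufkhad, O. Dubois. Second moment method for a family of boolean CSP. arXiv:1107.2737.

[3] G. Carenini. Electronic Colloquium on Computational Complexity, Report 2026/229.

[4] A. Coja-Oghlan, L. Zdeborová. The condensation transition in random hypergraph 2-coloring. *SODA* 2012.

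[5] N. Creignou, H. Daudé. Coarse and sharp thresholds for random generalized satisfiability problems. *Mathematics and Computer Science III*, Birkhäuser, 2004.

[6] D. Freedman. On tail probabilities for martingales. *Ann. Probab.* 3 (1975).

[7] E. Friedgut. Sharp thresholds of graph properties, and the $k$-SAT problem. *J. Amer. Math. Soc.* 12 (1999).

[8] S. Ghirlanda, F. Guerra. General properties of overlap probability distributions in disordered spin systems. *J. Phys. A* 31 (1998).

[9] K. He, Z. Li, K. Yang. Condensation and counting in random $k$-SAT. arXiv:2612.43793.

[10] G. Istrate. Threshold properties of random boolean constraint satisfaction problems. *Discrete Appl. Math.* 153 (2005).

[11] G. Istrate, R. Negrea. $q$-Overlaps in the random Exact Cover problem. *FROM 2023*, arXiv:2309.13797.

[12] L. James, A. Lijoi, I. Prünster. Posterior analysis for normalized random measures with independent increments. *Scand. J. Statist.* 36 (2009).

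[13] V. Kalapala, C. Moore. The phase transition in Exact Cover. *Chicago J. Theoret. Comput. Sci.* (2008).

[14] D. Kleitman, K. Winston. On the number of graphs without 4-cycles. *Discrete Math.* 41 (1982).

[15] F. Krzakala, A. Montanari, F. Ricci-Tersenghi, G. Semerjian, L. Zdeborová. Gibbs states and the set of solutions of random constraint satisfaction problems. *PNAS* 104 (2007).

[16] M. Mézard, T. Mora, R. Zecchina. Clustering of solutions in the random satisfiability problem. *Phys. Rev. Lett.* 94 (2005).

[17] C. Moore. The phase transition in random regular exact cover. arXiv:1502.07591.

[18] T. Mora, L. Zdeborová. Random subcubes as a toy model for constraint satisfaction problems. arXiv:0710.3804.

[19] D. Nam, A. Sly, Y. Sohn. One-step replica symmetry breaking of random regular NAE-SAT I, II. arXiv:2011.14270, arXiv:2112.00152.

[20] OpenAI. Computing the random 3-SAT threshold. Preprint, github.com/openai/math, 2026.

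[21] D. Panchenko. The satisfiability threshold for random $K$-SAT and the zero-temperature Mézard–Parisi formula. arXiv:2611.35973.

[22] J. Park, H. T. Pham. A proof of the Kahn–Kalai conjecture. *J. Amer. Math. Soc.* 37 (2024).

[23] J. Pitman. *Combinatorial Stochastic Processes.* Lecture Notes in Mathematics 1875, Springer, 2006.

[24] J. Raymond, A. Sportiello, L. Zdeborová. Phase diagram of the 1-in-3 satisfiability problem. *Phys. Rev. E* 76 (2007).

[25] A. Ruzmaikina, M. Aizenman. Characterization of invariant measures at the leading edge for competing particle systems. *Ann. Probab.* 33 (2005).
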